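# Partial CUSUM Tests with Unstable Autoregressive Coefficients: The Minimax Rate for a Break in the Intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** CUSUM tests for a break in the intercept of an autoregression are usually calibrated under constant autoregressive coefficients. We determine how much instability in these coefficients any test can tolerate. The model is a uniformly stable autoregression of order $p$ whose deterministic coefficient path has total variation at most $V$. The errors are possibly heteroskedastic martingale differences, subject to fixed and sufficiently wide bounds on their conditional moments and densities. The minimax rate for detecting an interior intercept break from $T$ observations is shown to be $T^{-1/2}\max(1,V^2/T)^{p/(2p+4)}$, and the same holds if $V$ counts breaks. Root-$T$ power therefore survives up to order $\sqrt T$ nuisance breaks and no further. For unrestricted paths the rate is $T^{-1/(p+2)}$. The lower bound holds even against independent observations with a shift in a nonzero mean, and it uses small variations of the error distribution under the null hypothesis. For asymptotically homoskedastic errors, we also construct a robust stacked backward CUSUM monitoring procedure to which the critical values of Otto and Breitung apply.

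## 1 Introduction

The CUSUM test of Brown et al. (1975) adds up the forecast errors of a linear regression and rejects parameter constancy when the sum crosses a boundary. Krämer et al. (1988) extended it to dynamic models, and Chu et al. (1996) turned it into a monitoring procedure. Otto and Breitung (2023) showed that backward cumulation raises the power against late breaks and shortens the detection delay. We adopt their names *R-test* and *M-test* for retrospective tests and monitoring procedures.

Otto and Breitung (2023, Remark 2) also propose tests of a *partial* hypothesis, which states that selected coefficients are constant. In their autoregressive simulation design and in their application to COVID-19 infections, only the intercept is tested. This hypothesis says nothing about the autoregressive coefficients, but the Brownian limit of the detector is derived with these coefficients held constant. Unless the series has mean zero, a break of order $T^{-1/2}$ in one of them already produces a drift (Ploberger and Krämer, 1990). A rejection can then not be attributed to the intercept. We ask how far partial tests can be improved in this respect.

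Several forms of nuisance instability have been treated before. Li and Müller (2009) study inference on stable parameters when the others vary by $O(T^{-1/2})$. Zhang and Wu (2012) allow for smooth coefficient functions, and Kejriwal et al. (2022) for a fixed number of breaks in a cointegrating regression. The closest result is due to Mies (2023), who obtains a root-$T$ CUSUM test for one parameter when the data generating mechanism has bounded $q$-variation in time. His framework covers more general dynamics than ours, but it admits only a bounded number of jumps of any given size. These papers do not determine how many nuisance breaks are compatible with root-$T$ power, or what can be achieved beyond that number.

We answer both questions for a stable autoregression of order $p$ with heteroskedastic martingale difference errors, under the moment and density bounds of Section 2. If the size must be controlled over all deterministic coefficient paths with total variation at most $V$, the smallest detectable interior break in the intercept is of order
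$$
\Delta_T(V)=T^{-1/2}\max\{1,V^2/T\}^{p/(2p+4)},\qquad 0\le V\le 2T. \tag{1}
$$
For unrestricted paths this is of order $T^{-1/(p+2)}$, the rate for estimating a Lipschitz function of $p$ variables at a point (Stone, 1980). Every additional lag thus worsens the rate, although the model is linear at each date and its coefficients do not depend on the data.

The mechanism is easiest to see for $p=1$. Observations with $y_{t-1}\approx0$ reveal the intercept whatever the slope is, much like the near stayers of Graham and Powell (2012) in panel data. At all other dates, the identity $\delta=(\delta/y_{t-1})y_{t-1}$ disguises an intercept shift as a slope. This slope is not admissible, because it depends on the past errors. Our main construction reverses the dependence. The coefficient path is drawn first, and each coefficient slightly alters the shape of the preceding error distribution while leaving its mean at zero. The alteration is chosen so that the *posterior* mean of the slope is essentially $\delta/y_{t-1}$. The same idea works for every $p$, and it shows that the dates at which all lags are small determine the rate.

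Section 2 states the model. Section 3 introduces the R-test that attains (1) and an M-test with a pivotal limit. Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the Appendix.

We write $|a|$ for the Euclidean norm, $\|a\|$ for the maximum norm and $e_i$ for the $i$-th unit vector. The symbols $\overset{p}{\to}$ and $\Rightarrow$ denote convergence in probability and weak convergence in the Skorokhod space. Positive constants $c$ and $C$ may change from line to line. They depend only on the quantities declared fixed, and never on the sample size, $V$ or the tuning sequences.

## 2 The partial hypothesis

We consider the model
$$
y_t=\mu_t+x_t'\rho_t+u_t,\qquad x_t=(y_{t-1},\dots,y_{t-p})',\qquad t\in\mathbb N,
$$
with $x_1=0$ and $\mathcal F_t=\sigma(y_1,\dots,y_t)$. The order $p\ge1$ and the constants $\bar\mu>0$, $\bar\rho\in(0,1)$, $M\ge1$ and $\tau_0\in(0,1/2)$ are fixed.

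**Assumption 1.** *The coefficients are deterministic and satisfy $|\mu_t|\le\bar\mu$ and $\sum_{i=1}^p|\rho_{t,i}|\le\bar\rho$ for all $t$.*

**Assumption 2.** *Given $\mathcal F_{t-1}$, the error $u_t$ has a density $f_t$ with mean zero and eighth moment at most $M$. Moreover, $f_t\le M$ everywhere and $f_t\ge1/M$ on $[-\bar\mu-2,\bar\mu+2]$.*

As in Otto and Breitung (2023), the errors are martingale differences with eight moments. Unlike them, we bound the moments conditionally, impose density bounds and let the unconditional variance change over time.

The instability of the nuisance coefficients is measured by
$$
V_T=\sum_{t=1}^{T-1}|\rho_{t+1}-\rho_t|.
$$
A path with at most $K$ breaks has $V_T\le2K$, so the restriction $V_T\le2T$ is void. We impose no minimal distance between breaks.

Among the laws of $(y_1,\dots,y_T)$ that satisfy Assumptions 1 and 2 and $V_T\le V$, let $\mathcal P_0(V)$ contain those with constant $\mu_t$. Let $\mathcal P_1(V,\delta)$ contain those with
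$$
\mu_t=\mu+d\,1_{\{t\ge T^*\}},\qquad |d|\ge\delta,\qquad \tau_0T\le T^*\le(1-\tau_0)T.
$$

## 3 Balanced CUSUM R- and M-tests

### 3.1 Balancing weights

We do not estimate the path $\rho_t$. Instead, we use predictable weights $a_t$ that keep the partial sums of $a_tx_t$ small. For a bandwidth $h\in(0,\infty]$ and a gain $\eta\in(0,1]$, put $k_t=1_{\{t>p,\ \|x_t\|\le h\}}$, $R_0=0$ and
$$
a_t=\frac{k_t-\eta\,x_t'R_{t-1}}{1+\eta|x_t|^2},\qquad R_t=R_{t-1}+a_tx_t. \tag{2}
$$
This is a normalized least mean squares recursion (Nagumo and Noda, 1967). Deshpande et al. (2018) use a closely related recursion to obtain predictable weights in adaptive regressions with constant coefficients. Here $k_t$ selects the dates with small lags, and the feedback term uses later dates to cancel their contribution to $R_t$.

Summation by parts gives
$$
N_t:=\sum_{j=1}^ta_jx_j'\rho_j=\rho_t'R_t-\sum_{j=1}^{t-1}(\rho_{j+1}-\rho_j)'R_j. \tag{3}
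$$
A nuisance break therefore matters only through the imbalance $R_j$ at its date. We write
$$
A_t=\sum_{j=1}^ta_j,\qquad I_t=\sum_{j=1}^ta_j^2,\qquad \widehat\mu_t=\frac1{A_t}\sum_{j=1}^ta_jy_j,
$$
with $\widehat\mu_t=0$ if $A_t=0$.

### 3.2 Balanced CUSUM R-test

Let $h_T(V)=\max\{1,V^2/T\}^{-1/(p+2)}$, so that $\Delta_T(V)=(Th_T(V)^p)^{-1/2}$. With $\eta=1$ and $h=h_0h_T(V)$, we consider a weighted version of the statistic of Ploberger and Krämer (1992),
$$
\mathcal B_T=\frac1{\sqrt{Th^p}}\max_{1\le t\le T}\Big|\sum_{j=t}^Ta_j(y_j-\widehat\mu_T)\Big|.
$$

**Theorem 1.** *Fix $\alpha\in(0,1/2)$. There are constants $h_0\in(0,1]$, $\lambda$ and $C$ such that, for all large $T$ and all $V\in[0,2T]$,*
$$
\sup_{P\in\mathcal P_0(V)}P(\mathcal B_T>\lambda)\le\alpha,\qquad
\inf_{P\in\mathcal P_1(V,C\Delta_T(V))}P(\mathcal B_T>\lambda)\ge1-\alpha.
$$

The bandwidth equates a standard deviation of order $(Th^p)^{-1/2}$ with a bias of order $hV/T$.

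### 3.3 Stacked backward CUSUM M-test

The critical value in Theorem 1 depends on the constants of the model. For asymptotically homoskedastic errors, a pivotal procedure is obtained by measuring time with $I_t$. For an integer $n$, let
$$
t(r)=\sup\{t\ge0:I_t\le rn\}.
$$
This is a stopping time because $a_{t+1}$ is $\mathcal F_t$-measurable. The training period ends at $t(1)$, and monitoring ends at $t(m)$ for a fixed $m>1$.

Let $\widehat\sigma^2$ be the sample variance of those $y_t$, $p<t\le n$, for which $\|x_t\|\le n^{-1/(2p)}$. These observations belong to the training period, since $I_t\le t$ by Lemma 2 below. The detector cumulates weighted recursive residuals,
$$
Q_n(r)=\frac1{\widehat\sigma\sqrt n}\sum_{t=t(1)+1}^{t(r)}a_t(y_t-\widehat\mu_{t-1}),\qquad r\in[1,m].
$$
In the next result the law of the data may depend on $n$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $|E[u_t^2|\mathcal F_{t-1}]-\sigma^2|\le\zeta_n$ for all $t$, where $\sigma>0$ and $\zeta_n\to0$. Suppose that one of the following holds as $n\to\infty$:*

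*(i) $h=\infty$, $\eta\to0$, $\eta n^{1/4}\to\infty$, and $V_{Ln}=o(\eta\sqrt n)$ for every $L\in\mathbb N$;*

*(ii) $\eta=1$, $h\to0$, and $h^{p+1}V_{\lfloor Lnh^{-p}\rfloor}=o(\sqrt n)$ for every $L\in\mathbb N$.*

*Let $\mu_t=\mu+n^{-1/2}d\,1_{\{t\ge T^*\}}$ with fixed $\mu$ and $d$. If $d\ne0$, assume that $I_{T^*-1}/n\overset{p}{\to}\tau^*\in[1,m]$. Then*
$$
Q_n(r)\Rightarrow W(r-1)+\frac d\sigma\,\tau^*\ln(r/\tau^*)1_{\{r\ge\tau^*\}},\qquad r\in[1,m], \tag{4}
$$
*where $W$ is a standard Brownian motion. Moreover, $t(m)=O_P(n)$ in case (i) and $t(m)=O_P(nh^{-p})$ in case (ii).*

*If, in case (i), $\rho_t$ equals a fixed vector and the errors are i.i.d. with a fixed law, then $I_{\lfloor rn\rfloor}/n\overset{p}{\to}\iota r$ for every $r>0$. Here $\iota=\min_\theta E(1-\widetilde x_t'\theta)^2$, and $\widetilde x_t$ is the lag vector of the stationary solution with intercept $\mu$.*

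Under the partial null hypothesis, the continuous mapping theorem gives
$$
\sup_{1\le s\le r\le m}\frac{|Q_n(r)-Q_n(s)|}{1+2(r-s)}\ \overset{d}{\longrightarrow}\ \sup_{0\le s\le r\le m-1}\frac{|W(r)-W(s)|}{1+2(r-s)}.
$$
The critical values in Table 2 of Otto and Breitung (2023) for $k=1$ therefore apply. The drift in (4) also has the form that they derive for a single break.

*Remark 1.* Suppose that $V_t\le v(t)$ for a given function $v(t)=o(\sqrt t)$. Then (i) holds with $\eta=\max\{n^{-1/5},\sup_{t\ge n}(v(t)/\sqrt t)^{1/2}\}$. In the stable i.i.d. model, $\sigma^2/\iota$ is the asymptotic variance of the least squares intercept, so the weights accumulate information at the same speed as least squares. For unrestricted paths, (ii) holds whenever $h=o(n^{-1/2})$.

## 4 Local power of arbitrary tests

We now bound the power of every valid test against the simplest alternative, a shift in the mean of independent observations.

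**Assumption 3.** *The intercept $\mu\in(0,\bar\mu)$ and the density $f$ are fixed. The density is Lipschitz, has mean zero and variance $\sigma^2$, and satisfies the bounds of Assumption 2 with $M/2$ in place of $M$.*

If $M$ is large enough, both normal and compactly supported densities qualify. Let $P_\delta$ be the law of
$$
y_t=\mu+\delta1_{\{t\ge T^*\}}+u_t,\qquad u_t\ \text{i.i.d. with density } f,\qquad t=1,\dots,T,
$$
where $p<T^*\le T$. The number of post-break observations is $\ell=T-T^*+1$.

Size control is required only near the stable i.i.d. model. Let $\mathcal N(V,\zeta)$ be the set of laws in $\mathcal P_0(V)$ that have intercept $\mu$ and satisfy, for all $t$,
$$
|\rho_t|\le\zeta,\qquad \sup_u|f_t(u)-f(u)|\le\zeta,\qquad |E[u_t^2|\mathcal F_{t-1}]-\sigma^2|\le\zeta.
$$

**Theorem 3.** *Let Assumption 3 hold, and suppose that either*

*(a) $f$ has compact support and $0\le V\le2\ell$, or*

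*(b) $f$ is normal and $0\le V\le\ell/\sqrt{\ln\ell}$.*

*For every fixed $\zeta>0$ there are constants $c>0$ and $\ell_0$ such that, whenever $\ell\ge\ell_0$ and $0<\delta\le c\Delta_\ell(V)$, every test $\phi:\mathbb R^T\to[0,1]$ satisfies*
$$
E_{P_\delta}[\phi]\le\sup_{P\in\mathcal N(V,\zeta)}E_P[\phi]+\zeta.
$$
*In case (a), the supremum may be further restricted to paths with at most $V$ breaks.*

The test may depend on $\mu$, $f$, $\delta$ and $T^*$. Since $P_\delta$ has constant autoregressive coefficients, the loss of power occurs even when no nuisance break is present. It cannot be avoided by pretesting or by estimating $V$.

**Theorem 4.** *Fix $\alpha\in(0,1/2)$, and let $M$ be large enough for Assumption 3 to admit a compactly supported density. Let $\delta_T^*(V)$ be the infimum of all $\delta$ for which some test has size at most $\alpha$ on $\mathcal P_0(V)$ and power at least $1-\alpha$ on $\mathcal P_1(V,\delta)$. Then, for all large $T$ and all $V\in[0,2T]$,*
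$$
c\,\Delta_T(V)\le\delta_T^*(V)\le C\,\Delta_T(V).
$$
*The same holds for $V\le T$ if the condition $V_T\le V$ is replaced by the condition that $\rho_t$ has at most $V$ breaks.*

The following table shows the resulting orders.

| Number of nuisance breaks | $p=1$ | $p=2$ | $p=4$ |
|---|---|---|---|
| at most $T^{1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $T^{3/4}$ | $T^{-5/12}$ | $T^{-3/8}$ | $T^{-1/3}$ |
| unrestricted | $T^{-1/3}$ | $T^{-1/4}$ | $T^{-1/6}$ |

*Remark 2.* Theorem 3 applies to the event that an M-test has raised an alarm by time $T$. Consider an M-test whose false alarm probability is at most $\alpha$ under Assumptions 1 and 2, and let $f$ have compact support. For small $\delta$, the test detects the break within $(c/\delta)^{p+2}$ observations with probability at most $\alpha+\zeta$, however long the training period is. The familiar delay $\delta^{-2}$ is out of reach.

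*Remark 3.* If $V/\sqrt\ell\to\infty$, then $\ell^{-1/2}=o(\Delta_\ell(V))$, and we may let $\zeta\to0$ slowly in Theorem 3. Power against a break of order $\ell^{-1/2}$ is then asymptotically at most the size. This holds even for normal $f$ and null laws whose conditional error densities and variances converge uniformly to those of $f$. Such laws satisfy the error conditions of Theorem 2, so the square-root order in Remark 1 cannot be raised for any procedure with root-$T$ local power.

*Remark 4.* The proof of Theorem 3 uses $\mu\ne0$ and small changes in the shape and variance of the errors. We do not determine the minimax rate when the errors are known to be exactly i.i.d. or to have exactly constant variance.

## 5 Conclusion

Under Assumptions 1 and 2, tests of the intercept can be made robust to order $\sqrt T$ breaks in the autoregressive coefficients without losing the root-$T$ rate. With $o(\sqrt T)$ breaks and asymptotically constant conditional variance, the stacked backward CUSUM also keeps its critical values once it is computed with balancing weights. Beyond the square-root threshold every valid test loses power, and the exact order of the loss is given by (1). A simple recursive weighting scheme attains this order.

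## A Appendix: Technical proofs

### A.1 Auxiliary lemmas

Lemmas 1 and 2 hold under Assumptions 1 and 2. Put
$$
\gamma=\bar\rho^{1/p},\qquad U_t=\max_{1\le i\le p}\gamma^{i-1}|y_{t-i}|,\qquad C_0=\frac{\bar\mu+M^{1/8}}{1-\gamma},\qquad B_0=\frac{2C_0}{1-\gamma}.
$$
Then $\gamma^{p-1}\|x_t\|\le U_t\le\|x_t\|$. The variables $x_t$, $U_t$, $a_t$ and $R_t$ are $\mathcal F_{t-1}$-measurable.

**Lemma 1.**

*(a) $\sup_tE|x_t|^8\le C$, and $E[U_{t+j}|\mathcal F_{t-1}]\le\gamma U_t+C_0$ for all $j\ge1$.*

*(b) Given $\mathcal F_{t-1}$, the vector $x_{t+p}$ has a density bounded by $M^p$.*

*(c) If $h\le1$ and $J$ consists of $\ell$ consecutive integers larger than $p$, then*
$$
E\sum_{t\in J}k_t\le C\ell h^p,\qquad P\Big(\sum_{t\in J}k_t<c\ell h^p\Big)\le\frac C{\ell h^p}.
$$

*Proof.* Since $|x_t'\rho_t|\le\gamma^p\|x_t\|\le\gamma U_t$, we have
$$
U_{t+1}\le\gamma U_t+|\mu_t+u_t|. \tag{5}
$$
Iteration and Minkowski's inequality give (a). The density in (b) is a product of $p$ conditional densities, each at most $M$. This also gives the first part of (c).

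For the second part, choose $L_0$ with $2B_0\gamma^{L_0}\le\gamma^{p-1}/2$, and suppose that $U_t\le2B_0$. By Assumption 2, with conditional probability at least $c$ we have $|\mu_j+u_j|\le(1-\gamma)\gamma^{p-1}/2$ for all $t\le j<t+L_0$. In that case (5) yields $\|x_{t+L_0}\|\le1$. Whenever $\|x_j\|\le1$, the event $|y_j|\le h$ has conditional probability at least $2h/M$ and implies $\|x_{j+1}\|\le1$. With $L_1=L_0+p$, it follows that
$$
E[k_{t+L_1}|\mathcal F_{t-1}]\ge ch^p1_{\{U_t\le2B_0\}}. \tag{6}
$$

We may assume $\ell\ge4L_1$, since otherwise the claim is trivial for large $C$. Choose $t_0<\dots<t_q$ in $J$ with spacing $L_1$ and $q\ge\ell/(2L_1)$. The variables $D_i=U_{t_i}-E[U_{t_i}|\mathcal F_{t_{i-1}-1}]$ are martingale differences with bounded variances, and (a) gives
$$
(1-\gamma)\sum_{i=0}^{q-1}U_{t_i}\le U_{t_0}+qC_0+\sum_{i=1}^qD_i.
$$
By Chebyshev's inequality, $\sum_{i<q}U_{t_i}\le qB_0$ with probability at least $1-C/q$. On this event at least $q/2$ of the summands are at most $2B_0$, and (6) gives $\sum_{i=1}^qE[k_{t_i}|\mathcal F_{t_{i-1}-1}]\ge cqh^p$. The difference between this sum and $\sum_{i=1}^qk_{t_i}$ is a sum of martingale differences with total variance at most $Cqh^p$. Another application of Chebyshev's inequality completes the proof. ∎

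Let $K_t=\sum_{j\le t}k_j$. The proof of part (b) below follows the conditional excitation approach to the stability of tracking algorithms (Guo, 1994).

**Lemma 2.**

*(a) For all $h$, $\eta$ and $t$,*
$$
\sum_{j\le t}a_jk_j=I_t+\frac\eta2\sum_{j\le t}a_j^2|x_j|^2+\frac\eta2|R_t|^2,\qquad I_t+\eta|R_t|^2\le K_t.
$$

*(b) If $h=\infty$, then $E|R_t|^4\le C\eta^{-4}$. If $h\le1$ and $\eta=1$, then $E|R_t|+E|a_t-k_t|\le Ch^{p+1}$.*

*Proof.* (a) By (2), $a_j=k_j-\eta x_j'R_j$. Hence
$$
\eta(|R_j|^2-|R_{j-1}|^2)=2a_j(k_j-a_j)-\eta a_j^2|x_j|^2.
$$
Summation gives the identity, and $2a_jk_j\le a_j^2+k_j$ gives the inequality.

(b) Let $\Gamma_t=(\mathrm{Id}+\eta x_tx_t')^{-1}$, which is a contraction. Then $R_t=\Gamma_t(R_{t-1}+k_tx_t)$, so that
$$
R_t=\sum_{s\le t}\Gamma_t\cdots\Gamma_{s+1}(k_s\Gamma_sx_s). \tag{7}
$$
We claim that every $\mathcal F_{s-1}$-measurable vector $v$ satisfies
$$
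E\big[|\Gamma_t\cdots\Gamma_{s+1}v|^2\,\big|\,\mathcal F_{s-1}\big]\le C(1+U_s)e^{-c\eta(t-s)}|v|^2. \tag{8}
$$

Let $|v|=1$. Put $v_0=v$, $v_j=\Gamma_{s+j}v_{j-1}$ and $z_j=x_{s+j}'v_j$. Then $v_{j-1}=v_j+\eta z_jx_{s+j}$, and therefore
$$
|v_p|^2\le1-2\eta\sum_{j=1}^pz_j^2,\qquad x_{s+p}'v=z_p+\eta\sum_{j=1}^pz_j\,x_{s+p}'x_{s+j}.
$$
On $\{U_s\le B_0\}$, Lemma 1(a) provides a constant $B_1$ such that $\max_{1\le j\le p}|x_{s+j}|\le B_1$ with conditional probability at least $3/4$. By Lemma 1(b), there is a constant $\epsilon>0$ such that $\{|x_{s+p}'v|\le\epsilon,\ |x_{s+p}|\le B_1\}$ has conditional probability at most $1/4$. With conditional probability at least $1/2$ we thus have $\max_j|z_j|\ge\epsilon/(1+pB_1^2)$. Consequently,
$$
E[|v_p|^2|\mathcal F_{s-1}]\le1-c_0\eta1_{\{U_s\le B_0\}},\qquad c_0=\epsilon^2/(1+pB_1^2)^2.
$$

Put $\beta=c_0/(2C_0)$. Since $|v_p|\le1$, Lemma 1(a) gives
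$$
E\big[|v_p|^2(1+\beta\eta U_{s+p})\big|\mathcal F_{s-1}\big]\le1+\beta\eta U_s-\eta\big\{c_01_{\{U_s\le B_0\}}+\beta(1-\gamma)U_s-\beta C_0\big\}.
$$
The term in braces is at least $c_0/2$ if $U_s\le B_0$, and at least $\beta(1-\gamma)U_s/2$ otherwise. In both cases it is at least $c(1+\beta\eta U_s)$. The right side is therefore at most $(1-c\eta)(1+\beta\eta U_s)$. Iterating over blocks of length $p$ proves (8).

For $h=\infty$, the contraction property and (8) bound the fourth moment of the $s$-th term in (7) by $Ce^{-c\eta(t-s)}E[(1+U_s)|x_s|^4]$. Minkowski's inequality gives the first assertion.

For $h\le1$ and $\eta=1$, we have $U_s\le1$ whenever $k_s=1$. The conditional Jensen inequality and (8) bound the first moment of the $s$-th term by
$$
Ce^{-c(t-s)}E[k_s|x_s|]\le Ce^{-c(t-s)}h^{p+1}.
$$
Summing over $s$ bounds $E|R_t|$. Finally, (2) gives $|a_t-k_t|\le|R_{t-1}|+ph^2k_t$. ∎

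The last lemma regularizes the function $1/y$ so that it can tilt a density without moving its mean.

**Lemma 3.** *Let Assumption 3 hold. Let $\nu\in[\mu,\bar\mu]$, $\varphi(y)=f(y-\nu)$ and $0<h\le1$. There is a function $F:\mathbb R^p\to\mathbb R^p$ such that*
$$
\|F(x)\|\le C/h,\qquad |x'F(x)-1|\le C1_{\{\|x\|\le h\}}, \tag{9}
$$
*and, for every $z\in\mathbb R^{p-1}$,*
$$
\int F(y,z)\varphi(y)\,dy=e_1/\nu,\qquad \int yF(y,z)\varphi(y)\,dy=e_1. \tag{10}
$$

*Proof.* Consider the numbers
$$
b_0=\frac1\nu-\int_{|y|>h}\frac{\varphi(y)}y\,dy,\qquad b_1=\frac1h\int_{-h}^h\varphi(y)\,dy,\qquad b_2=\frac1{h^2}\int_{-h}^hy\varphi(y)\,dy.
$$
They are bounded uniformly in $h$ and $\nu$. For $b_0$ this follows from $\nu\ge\mu>0$ and $|\varphi(y)-\varphi(-y)|\le C|y|$. Let $q$ be the unique polynomial of degree at most two with $\int_{-1}^1v^jq(v)\,dv=b_j$ for $j=0,1,2$. Its coefficients are uniformly bounded. Define
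$$
G(y)=\begin{cases}1/y,&|y|>h,\\ q(y/h)/(h\varphi(y)),&|y|\le h.\end{cases}
$$
Since $\varphi\ge2/M$ on $[-1,1]$, we have $|G|\le C/h$. By construction, $\int y^jG\varphi\,dy=\nu^{j-1}$ for $j=0,1,2$.

The function $\kappa(y)=1-yG(y)$ is therefore bounded by $C$, vanishes outside $[-h,h]$ and satisfies $\int\kappa\varphi\,dy=\int y\kappa\varphi\,dy=0$. For $x=(x^1,\dots,x^p)'$, put
$$
F_i(x)=G(x^i)\prod_{j<i}\kappa(x^j).
$$
The sum $x'F(x)$ telescopes to $1-\prod_{j\le p}\kappa(x^j)$, which gives (9). The moments of $G$ give the first coordinate of (10), and those of $\kappa$ give the others. ∎

### A.2 Main proofs

#### Proof of Theorem 1

Put $n=Th^p$, which tends to infinity uniformly in $V\le2T$ for fixed $h_0$. The choice of $h$ ensures $Vh^{p+1}\le\sqrt n$. Let
$$
Z_t=\sum_{j\le t}a_j(y_j-\mu_j)=N_t+\sum_{j\le t}a_ju_j.
$$
By (3), Lemmas 1 and 2, and Doob's inequality,
$$
E\max_{t\le T}|Z_t|\le E\sqrt{K_T}+CVh^{p+1}+C\sqrt{EK_T}\le C\sqrt n. \tag{11}
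$$

Under the null hypothesis, set $d=0$ and $T^*=\lceil T/2\rceil$. By Lemmas 1(c) and 2(b), there is a constant $c_1$, independent of $h_0$, such that the event
$$
K_{T^*-1}\ge2c_1n,\qquad K_T-K_{T^*-1}\ge2c_1n,\qquad \sum_{t\le T}|a_t-k_t|\le c_1n
$$
has probability at least $1-C/n-Ch_0$. On this event, $A_{T^*-1}$ and $A_T-A_{T^*-1}$ are both at least $c_1n$, and $\max_t|A_t|\le2A_T$.

If $d=0$, then $\sum_{j\ge t}a_j(y_j-\widehat\mu_T)=Z_TA_{t-1}/A_T-Z_{t-1}$. On the event above, this gives
$$
\mathcal B_T\le3n^{-1/2}\max_t|Z_t|.
$$
If $d\ne0$, the sum at $t=T^*$ has the additional term $dA_{T^*-1}(A_T-A_{T^*-1})/A_T$, so that
$$
\mathcal B_T\ge c_1\sqrt n\,|d|/2-3n^{-1/2}\max_t|Z_t|.
$$
Choose $h_0$ so that the event has probability at least $1-\alpha/2$ for large $T$. By (11), choose $\lambda$ so that $P(3n^{-1/2}\max_t|Z_t|>\lambda)\le\alpha/2$. The size is then at most $\alpha$, and the power is at least $1-\alpha$ whenever $|d|>4\lambda/(c_1\sqrt n)$. Since $n^{-1/2}=h_0^{-p/2}\Delta_T(V)$, the assertion follows. ∎

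#### Proof of Theorem 2

Let $\ell=Ln$ in case (i) and $\ell=\lfloor Lnh^{-p}\rfloor$ in case (ii). We first show that, for each fixed $L$,
$$
\max_{t\le\ell}\big(|A_t-I_t|+a_t^2+|R_t|^2\big)=o_P(n),\qquad \sum_{t\le\ell}|a_t|=O_P(n), \tag{12}
$$
and that
$$
\lim_{L\to\infty}\limsup_{n\to\infty}P(I_\ell\le mn)=0. \tag{13}
$$

*Case (i).* Put $\theta_t=\eta R_t$. Then $E|\theta_t|^4\le C$ and $a_t=1-x_t'\theta_t$ for $t>p$. Hölder's inequality gives $E|a_t|^{8/3}\le C$ and $E[a_t^2|x_t|^2]\le C$. Hence $\max_t|a_t|=O_P(n^{3/8})$, while $\max_t|R_t|=O_P(n^{1/4}/\eta)=o_P(\sqrt n)$. Since $\sum_{j\le t}a_jk_j=A_t$, Lemma 2(a) yields (12).

Next, $\theta_t-\theta_{t-1}=\eta a_tx_t$ implies
$$
(E|\theta_t-\theta_s|^2)^{1/2}\le C\eta(t-s). \tag{14}
$$
Thus $E|a_t-(1-x_t'\theta_{t-p})|\le C\eta$ for $t>p$. Let $\epsilon\le1/4$. If $|x|\le B$ and $|1-x'\theta|\le2\epsilon$, then $|\theta|\ge1/(2B)$, so $x$ lies in a slab of width at most $8B\epsilon$ determined by $\theta$. Conditioning on $\mathcal F_{t-p-1}$ and using Lemma 1(b), we obtain
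$$
P(|a_t|\le\epsilon)\le C/B+CB^p\epsilon+C\eta/\epsilon.
$$
This is arbitrarily small if we choose first $B$, then $\epsilon$ and then $n$. By Markov's inequality, with probability arbitrarily close to one at least half of the dates $t\le\ell$ have $|a_t|>\epsilon$. Then $I_\ell\ge\epsilon^2Ln/2$, which proves (13).

*Case (ii).* By Lemma 2(b), $D=\sum_{t\le\ell}|a_t-k_t|=O_P(nh)=o_P(n)$. Lemma 2(a) gives $I_t\le\sum_{j\le t}a_jk_j$, and hence
$$
\sum_{j\le t}(a_j-k_j)^2\le K_t-\sum_{j\le t}a_jk_j\le D.
$$
It follows that $|A_t-K_t|\le D$, $|I_t-K_t|\le3D$, $a_t^2\le2+2D$ and $|R_t|^2\le K_t-I_t\le3D$. Together with Lemma 1(c), this proves (12) and (13).

*The invariance principle.* Equation (13) gives the stated orders of $t(m)$. By (12), both $I_{t(r)}/n$ and $A_{t(r)}/n$ converge to $r$ in probability, uniformly on $[0,m]$. By (3), (12), Lemma 2(b) and the conditions on $V_\ell$, we have $\max_{t\le t(m)}|N_t|=o_P(\sqrt n)$.

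We use the martingale functional central limit theorem (Helland, 1982, Theorem 3.2). It states that the sums of a martingale difference array up to nondecreasing, right-continuous stopping times $t(r)$ converge weakly to $\sigma W(r)$ if, for each $r$, the summed conditional variances tend to $\sigma^2r$ in probability and the conditional Lindeberg condition holds. By (13), we may cap the stopping times at a deterministic bound without affecting the limit.

For the array $n^{-1/2}a_ju_j$, the summed conditional variances equal $(\sigma^2+O(\zeta_n))I_{t(r)}/n$. The summed conditional fourth moments are at most $Cn^{-2}I_{t(r)}\max_{j\le t(r)}a_j^2=o_P(1)$, which implies the Lindeberg condition. By (12), the break contributes $d(I_{t(r)}-I_{T^*-1})_+/n+o_P(1)$ uniformly. Therefore
$$
X_n(r):=\frac1{\sqrt n}\sum_{j\le t(r)}a_j(y_j-\mu)\Rightarrow X(r)=\sigma W(r)+d(r-\tau^*)_+.
$$

For $t(1)<t\le t(m)$ with $a_t\ne0$, put $r_t=I_{t-1}/n$. Then $t-1=t(r_t)$ and $r_t\ge1-o_P(1)$. Hence $\sqrt n(\widehat\mu_{t-1}-\mu)=X_n(r_t)/r_t+o_P(1)$ uniformly in these $t$.

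By (12), the signed measures with masses $a_t/n$ at $r_t$ have total variation $O_P(1)$, and their distribution functions converge uniformly to that of Lebesgue measure on $[1,m]$. The integrand $X_n(r)/r$ is asymptotically equicontinuous on $[1/2,m]$. Approximating it by step functions gives, uniformly in $r$,
$$
\widehat\sigma Q_n(r)=X_n(r)-X_n(1)-\int_1^r\frac{X_n(z)}z\,dz+o_P(1).
$$
The process $W(r)-\int_0^rz^{-1}W(z)\,dz$ is a standard Brownian motion (see Otto and Breitung, 2023, proof of Lemma 5). The displayed transformation maps $(r-\tau^*)_+$ to $\tau^*\ln(r/\tau^*)1_{\{r\ge\tau^*\}}$.

By Lemma 1(c), the number of dates entering $\widehat\sigma^2$ has expectation $O(\sqrt n)$ and is at least $c\sqrt n$ with probability tending to one. These dates are selected predictably, and on them $y_t-\mu-u_t=o(1)$ uniformly. The sums of $u_t$ and of $u_t^2-E[u_t^2|\mathcal F_{t-1}]$ over these dates are martingales of order $O_P(n^{1/4})$. Thus $\widehat\sigma^2\overset{p}{\to}\sigma^2$, and (4) follows.

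*The stable i.i.d. model.* Let $\theta^*$ attain the minimum that defines $\iota$, and put $w_t=1-x_t'\theta^*$ and $\widetilde w_t=1-\widetilde x_t'\theta^*$. The normal equations give $E[\widetilde w_t\widetilde x_t]=0$ and $E\widetilde w_t=\iota$. For $t=\lfloor rn\rfloor$,
$$
A_t-R_t'\theta^*=\sum_{j\le t}a_jw_j=\sum_{p<j\le t}w_j-\sum_{p<j\le t}w_jx_j'\theta_j.
$$
The argument for (5) gives $(E|x_j-\widetilde x_j|^8)^{1/8}=O(\gamma^j+n^{-1/2})$. We may therefore replace $(w_j,x_j)$ by $(\widetilde w_j,\widetilde x_j)$ on the right at a cost of $o_P(n)$. The first sum is then $\iota t+o_P(n)$ by the ergodic theorem.

Split the second sum into blocks of fixed length $b$, and freeze $\theta_j$ at the start of each block. By (14), the error has expectation $O(nb\eta)=o(n)$. By the Cauchy–Schwarz inequality, the frozen sum has expected absolute value at most
$$
Ct\Big(E\Big|\frac1b\sum_{j=1}^b\widetilde w_j\widetilde x_j\Big|^2\Big)^{1/2}+O(b).
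$$
The factor multiplying $t$ tends to zero as $b\to\infty$ by the mean ergodic theorem. Hence $A_t/n\overset{p}{\to}\iota r$, and (12) gives the same limit for $I_t/n$. ∎

#### Proof of Theorem 3

We use Le Cam's method and construct a mixture of null laws that is close to $P_\delta$ in total variation (see Tsybakov, 2009, Chapter 2). Put
$$
\nu_t=\mu+\delta1_{\{t\ge T^*\}},\qquad \varphi_t(y)=f(y-\nu_t),\qquad \psi(y)=\tfrac32y1_{\{|y|\le1\}}.
$$
Then $\int\psi=0$ and $\int y\psi=1$. Since $\Delta_\ell(V)\to0$ uniformly in $V\le2\ell$, we may assume that $\delta$ is as small as needed. In particular, $\nu_t\le\bar\mu$ and $\varphi_t\ge2/M$ on $[-1,1]$. For $|\xi|\le2/(3M)$, the function $\varphi_t+\xi\psi$ is a density between $\varphi_t/2$ and $3\varphi_t/2$, and its Kullback–Leibler divergence from $\varphi_t$ satisfies
$$
\mathrm{KL}(\varphi_t+\xi\psi,\varphi_t)\le\xi^2\int_{-1}^1\psi^2/\varphi_t\le C\xi^2. \tag{15}
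$$

If $V\le\sqrt\ell$, take $\rho_t=0$ and independent observations with densities $\varphi_t+(\mu-\nu_t)\psi$. They have mean $\mu$, and their law lies in $\mathcal N(V,\zeta)$ for small $\delta$. Its divergence from $P_\delta$ is at most $C\ell\delta^2\le Cc^2$. Pinsker's inequality proves the assertion in this case.

From now on let $V>\sqrt\ell$ and $h=h_\ell(V)$, so that
$$
\Delta_\ell(V)=(\ell h^p)^{-1/2}=hV/\ell. \tag{16}
$$
We use parameters $\epsilon\in(0,1/2]$, $b\in(0,\bar\rho]$ and $B\ge1$, which are chosen in Step 5 so that
$$
\omega=\frac\delta{\epsilon bh}+bB
$$
is below a sufficiently small constant.

*Step 1: The prior.* For $w\in\mathbb R^p$, define weights on $\{0,\pm be_1,\dots,\pm be_p\}$ by
$$
\pi(0\,|\,w)=1-\epsilon,\qquad \pi(\pm be_i\,|\,w)=\frac\epsilon{2p}\pm\frac{w_i}{2b}.
$$
They are affine in $w$. If $\|w\|\le\epsilon b/p$, they form a probability distribution with mean $w$.

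Let $F_t$ be the function of Lemma 3 for $\nu=\nu_t$. Set $\rho_t=0$ for $t<T^*$, and draw $\rho_{t+1}$ independently from $\pi(\cdot\,|\,\delta e_1/\nu_t)$ for $T^*-1\le t\le T$. For these $t$, put
$$
\Lambda_t(\rho,x)=\frac{\pi(\rho\,|\,\delta F_t(x))}{\pi(\rho\,|\,\delta e_1/\nu_t)},
$$
and put $\Lambda_t=1$ for $t<T^*-1$. By (9), all weights that occur here are positive, and $|\Lambda_t-1|\le C\omega$. Since $\pi$ is affine in $w$, (10) gives, for all $\rho$ and $z$,
$$
\int\varphi_t(y)\Lambda_t(\rho,(y,z))\,dy=1,\qquad \int y\varphi_t(y)\Lambda_t(\rho,(y,z))\,dy=\nu_t. \tag{17}
$$

*Step 2: The null laws.* Fix a path $\rho=(\rho_1,\dots,\rho_{T+1})$ in the support of the prior. We define $P_\rho$ by the conditional densities of $y_t$. If $\|x_t\|\le B$, the density is
$$
g_t(y)=\varphi_t(y)\,\Lambda_t\big(\rho_{t+1},(y,y_{t-1},\dots,y_{t-p+1})\big)+(\mu+x_t'\rho_t-\nu_t)\psi(y). \tag{18}
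$$
Otherwise it is $f(y-\mu-x_t'\rho_t)$. For $t<T^*-1$, both expressions equal $\varphi_t$.

The coefficient of $\psi$ in (18) is at most $bB+\delta\le\omega$ in absolute value, so $g_t\ge0$. By (17), $g_t$ integrates to one and has mean $\mu+x_t'\rho_t$. Under $P_\rho$, the data therefore follow an autoregression with constant intercept $\mu$, deterministic coefficients $\rho_t$ and martingale difference errors.

The conditional error density arises from $f$ by a shift of at most $\omega$, a factor $1+O(\omega)$ and an additive term of size $O(\omega)$ with bounded support. It is thus within $C\omega$ of $f$ uniformly, and its second and eighth moments are within $C\omega$ of those of $f$. Also $|\rho_t|\le b\le\omega$. For small $\omega$, it follows that $P_\rho\in\mathcal N(V,\zeta)$ whenever $V_T\le V$.

*Step 3: The mixture.* Let $\overline P$ be the mixture of the laws $P_\rho$ over the prior. We compute its density on
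$$
\mathcal E=\{\|x_t\|\le B\text{ for all }T^*-1\le t\le T\}.
$$
The likelihood of $y_1,\dots,y_{t-1}$ involves only $\rho_1,\dots,\rho_t$. Given these observations, $\rho_{t+1}$ therefore retains its prior law and is independent of $\rho_t$. Put
$$
\xi_t=\mu+x_t'E[\rho_t\,|\,y_1,\dots,y_{t-1}]-\nu_t,
$$
so that $\xi_t=0$ for $t<T^*$. Since (18) is affine in $\rho_t$, the conditional density of $(\rho_{t+1},y_t)$ for $t\ge T^*-1$ is
$$
\varphi_t(y_t)\,\pi(\rho_{t+1}\,|\,\delta F_t(x_{t+1}))+\xi_t\psi(y_t)\,\pi(\rho_{t+1}\,|\,\delta e_1/\nu_t).
$$
Summing over $\rho_{t+1}$ shows that the predictive density of $y_t$ is $\varphi_t+\xi_t\psi$. Computing the posterior mean of $\rho_{t+1}$ and using $\nu_{t+1}=\mu+\delta$ gives
$$
\xi_{t+1}=\delta\,\frac{\varphi_t(y_t)\{x_{t+1}'F_t(x_{t+1})-1\}+\xi_t\psi(y_t)\{y_t/\nu_t-1\}}{\varphi_t(y_t)+\xi_t\psi(y_t)}. \tag{19}
$$

We use (19) to define $\xi_t$ on all histories, including those outside $\mathcal E$. For $|y_t|>1$ the numerator vanishes, and we set $\xi_{t+1}=0$. As long as $|\xi_t|\le2/(3M)$, equations (9) and (19) give
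$$
|\xi_{t+1}|\le C\delta1_{\{\|x_{t+1}\|\le h\}}+C\delta|\xi_t|.
$$
For small $\delta$, induction shows that $|\xi_t|\le2C\delta\le2/(3M)$ for all $t$. Squaring and summing, with $C\delta\le1/2$, yields
$$
\sum_{t\le T}\xi_t^2\le C\delta^2\sum_{t=T^*}^T1_{\{\|x_t\|\le h\}}. \tag{20}
$$

*Step 4: The distance to the alternative.* Let $P'$ be the law with conditional densities $\varphi_t+\xi_t\psi$. These are bounded by $M$, so $P'(\|x_t\|\le h)\le(2Mh)^p$ for $t>p$. The chain rule, (15) and (20) give
$$
\mathrm{KL}(P',P_\delta)\le C\ell\delta^2h^p.
$$
The densities of $\overline P$ and $P'$ agree on $\mathcal E$, so their total variation distance is at most $P'(\mathcal E^c)$. The event $\mathcal E$ involves at most $\ell+p$ observations, and $\psi$ vanishes outside $[-B,B]$. By Pinsker's inequality and (16),
$$
\mathrm{TV}(\overline P,P_\delta)\le C\frac\delta{\Delta_\ell(V)}+(\ell+p)\max_tP_\delta(|y_t|>B). \tag{21}
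$$

*Step 5: The parameters.* In case (a), choose a constant $B$ for which the last term of (21) vanishes. In case (b), choose $B=1+\bar\mu+2\sigma\sqrt{\ln\ell}$, so that it is $O(1/\ell)$. In both cases $BV/\ell\le C$. Put
$$
b=c_1/B,\qquad \epsilon=c_2V/(b\ell).
$$
For $\delta\le c\Delta_\ell(V)$, equation (16) gives $\omega\le c/c_2+c_1$. Moreover, $\epsilon\le Cc_2/c_1$.

Let $S$ be the number of dates $t\le T$ with $\rho_t\ne0$. Then $ES=\epsilon\ell$, $V_T\le2bS$, and the path has at most $2S$ breaks. By Markov's inequality, the prior probability of $V_T>V$ is at most $2c_2$. In case (a), the prior probability of more than $V$ breaks is at most $2Bc_2/c_1$.

Now choose first $c_1$, then $c_2$ and then $c$ sufficiently small, and $\ell_0$ sufficiently large. This makes $b\le\bar\rho$, $\epsilon\le1/2$ and $\omega$ as small as Steps 1 and 2 require. It also makes both the prior probability of an excluded path and the bound (21) at most $\zeta/2$. Hence
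$$
E_{P_\delta}[\phi]\le E_{\overline P}[\phi]+\zeta/2\le\sup_{P\in\mathcal N(V,\zeta)}E_P[\phi]+\zeta,
$$
where in case (a) only paths with at most $V$ breaks are needed. ∎

#### Proof of Theorem 4

The upper bound is Theorem 1. For paths with at most $V$ breaks, apply it with $2V$ and use $\Delta_T(2V)\le2\Delta_T(V)$.

For the lower bound, apply Theorem 3(a) with $T^*=\lceil T/2\rceil$, with $V/2$ in place of $V$ and with $\zeta<1-2\alpha$. Since $T/2\le\ell\le T$, we have $V/2\le2\ell$ and $\Delta_\ell(V/2)\ge\Delta_T(V)/2$. For $\delta=c\Delta_T(V)/2$ and large $T$, the law $P_\delta$ belongs to $\mathcal P_1(V,\delta)$ and has no nuisance breaks. Every test of size at most $\alpha$ has power at most $\alpha+\zeta<1-\alpha$ against it. ∎

## References

Brown, R. L., Durbin, J., and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society, Series B*, 37:149–192.

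Chu, C.-S. J., Stinchcombe, M., and White, H. (1996). Monitoring structural change. *Econometrica*, 64:1045–1065.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *Proceedings of the 35th International Conference on Machine Learning*. arXiv:1712.06695.

Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, 80:2105–2152.

Guo, L. (1994). Stability of recursive stochastic tracking algorithms. *SIAM Journal on Control and Optimization*, 32:1195–1225.

Helland, I. S. (1982). Central limit theorems for martingales with discrete or continuous time. *Scandinavian Journal of Statistics*, 9:79–94.

Kejriwal, M., Perron, P., and Yu, X. (2022). A two-step procedure for testing partial parameter stability in cointegrated regression models. *Journal of Time Series Analysis*, 43:219–237.

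Krämer, W., Ploberger, W., and Alt, R. (1988). Testing for structural change in dynamic models. *Econometrica*, 56:1355–1369.

Li, H. and Müller, U. K. (2009). Valid inference in partially unstable generalized method of moments models. *Review of Economic Studies*, 76:343–365.

Mies, F. (2023). Functional estimation and change detection for nonstationary time series. *Journal of the American Statistical Association*, 118:1011–1022. arXiv:2212.00447.

Nagumo, J. and Noda, A. (1967). A learning method for system identification. *IEEE Transactions on Automatic Control*, 12:282–287.

Otto, S. and Breitung, J. (2023). Backward CUSUM for testing and monitoring structural change with an application to COVID-19 pandemic data. *Econometric Theory*, 39:659–692. arXiv:2003.02682.

Ploberger, W. and Krämer, W. (1990). The local power of the CUSUM and CUSUM of squares tests. *Econometric Theory*, 6:335–347.

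Ploberger, W. and Krämer, W. (1992). The CUSUM test with OLS residuals. *Econometrica*, 60:271–285.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8:1348–1360.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, T. and Wu, W. B. (2012). Inference of time-varying regression models. *Annals of Statistics*, 40:1376–1402.
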